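# Efficient Learning Beyond the First Level of the Magic Hierarchy via Hidden Pauli Generating Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We give algorithms that learn an $n$-qubit unitary $U$ in diamond distance, from queries to $U$ and $U^\dagger$, when its structure is hidden by unknown Clifford circuits. Grewal and Liang showed that $U$ is learnable if a *known* generating set of Pauli operators has conjugates of small Pauli dimension $k$. We show that such a set need only exist. The running time is $n^k2^{O(k^2)}\operatorname{poly}(n,1/\varepsilon)$.

We then learn every unitary $C_2QC_1$, where $C_1,C_2$ are Clifford circuits and $Q$ is a depth-$d$ circuit of unknown architecture, in time $2^{2^{O(d)}}\operatorname{poly}(n,1/\varepsilon)$. This is polynomial up to depth $\Theta(\log\log n)$, which is optimal up to the constant. Recent algorithms for such circuits require $Q$ to be a tensor product of small blocks.

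Finally, we learn the first three levels of the ancilla-free magic hierarchy in polynomial time, with a hypothesis that consists of a circuit and a reusable quantum reference state. These levels contain no strong pseudorandom unitaries.

## 1 Introduction

Can Clifford circuits hide a shallow circuit from a learner? Each kind of circuit is easy to learn by itself [Low09, HLB+24], but for different reasons: one preserves the Pauli group and the other preserves locality. Parham's *magic hierarchy* [Par25] describes what happens when they are composed. Its $j$th level consists of products of $j+1$ factors that alternate between Clifford circuits and constant-depth circuits of arbitrary two-qubit gates. In this paper, all factors act on the $n$ qubits that the learner sees, so there are no hidden ancillas.

Grewal and Liang [GL25] learned the first level as an application of a general theorem. An operator has *Pauli dimension* at most $k$ if its Pauli expansion is supported on a subgroup of size at most $2^k$. Their theorem learns $U$ when the learner is given a generating set of Pauli operators $g$ for which every $U^\dagger gU$ has small Pauli dimension.

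At the second level, this set is no longer available. For $U=C_2QC_1$, the natural generators are $C_2X_iC_2^\dagger$ and $C_2Z_iC_2^\dagger$, and knowing them amounts to knowing $C_2$. We show that the learner can find suitable generators for itself.

### 1.1 Hidden Generating Sets

**Theorem 1.1** (Informal version of Theorem 5.3). *Suppose that $U^\dagger gU$ has Pauli dimension at most $k$ for every $g$ in some generating set of Pauli operators. Given only $k$ and queries to $U$ and $U^\dagger$, one can learn $U$ to diamond distance $\varepsilon$ in time $n^k2^{O(k^2)}\operatorname{poly}(n,1/\varepsilon)$.*

As in [HLB+24, GL25], the output is a classical description of a circuit close to $U^\dagger\otimes U$. All our guarantees are worst-case. In particular, we assume no lower bound on nonzero Pauli coefficients.

### 1.2 Applications

**Shallow circuits between two Clifford circuits.** Theorem 1.1 learns $C_2QC_1$ in polynomial time when $Q$ has constant depth. A further argument removes the depth from the exponent of $n$.

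**Theorem 1.2** (Informal version of Theorem 7.3). *Let $U=C_2QC_1$, where $C_1,C_2$ are unknown Clifford circuits and $Q$ is an unknown depth-$d$ circuit with arbitrary gates and connectivity. Then $U$ can be learned to diamond distance $\varepsilon$ in time $2^{2^{O(d)}}\operatorname{poly}(n,1/\varepsilon)$.*

The output is again classical. A doubly exponential dependence on $d$ is necessary even when $C_1=C_2=I$ [GL25, Section 10.2].

The closest earlier results are those of Aguilar, Jerbi, Eisert, and Bittel [AJEB26] and Haug [Hau26]. They use quadratic relations among Bell samples to find tensor-product cuts hidden by a Clifford circuit. Under a stabilizer-gap promise, this learns the Choi state of $C_2(\bigotimes_c u_c)C_1$ for small disjoint blocks. It also learns $T$-depth-one circuits exactly, as well as typical circuits with up to about $2n$ $T$ gates. Their algorithms need only forward queries. Ours uses inverse queries, but allows overlapping light cones and needs no gap. The algorithms of [DJJ+26] address a different regime, that of bounded Clifford extent.

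**The third level of the magic hierarchy.** We can handle one more factor if the hypothesis may contain a quantum state.

**Theorem 1.3** (Informal version of Theorem 7.4). *Let $U=Q_2C_2Q_1C_1$, where $Q_1,Q_2$ have constant depth. In time $\operatorname{poly}(n,1/\varepsilon)$, one can produce a circuit and a reference state that together implement $U$ on every input, with error $\varepsilon$ and no further queries. The same holds for the reverse order of the factors.*

The reference state is returned after use, so $t$ uses incur error at most $t\varepsilon$. This is still weaker than a fully classical description. We obtain a classical description when $Q_1$ is a product of small blocks, but not in general.

**Pseudorandom unitaries.** An ensemble is *strongly pseudorandom* if no polynomial-time algorithm with forward and inverse queries distinguishes it from the Haar measure. Haug [Hau26] ruled out ensembles with a hidden product cut, even for forward queries. With inverse queries, we rule out three full levels.

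**Corollary 1.4.** *No ensemble in the first three levels of the ancilla-free magic hierarchy is strongly pseudorandom.*

### 1.3 Technical Overview

**Finding generators.** For a Pauli operator $W$, Bell sampling $UWU^\dagger$ reveals the group of all $g$ for which $U^\dagger gU$ commutes with $W$ up to sign. A hidden generator passes this test with probability at least $2^{-k}$ over $W$. We intersect the results of several tests, much as in the kernel attack on MinRank [GC00] and in isolation by hashing [VV86].

The difficulty is to control the other survivors. There are $4^n$ candidates, and we can afford only $O(k+\log n)$ tests. Our localization lemma shows that the tests need only separate the at most $2n2^k$ Pauli operators that occur in the conjugates of the hidden generators. Once they do, *every* survivor is approximately low-dimensional.

**Certifying the result.** Sampling controls only Frobenius distance. We prove that the existence of a good generating set upgrades this control to operator distance. The learner can therefore check its own guesses.

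**Reaching depth $\log\log n$.** With fewer tests, survivors need not be low-dimensional. However, a shattering argument in the style of Beck [Bec91] shows that they are close to tensor products of small blocks in a hidden Clifford frame. We give a gap-free proper learner for such products.

**The third level.** We enumerate local pieces of the outer shallow circuit. A correct guess exposes second-level unitaries, and certification shows that every guess that passes is safe to use.

### 1.4 Open Problems

**Classical hypotheses.** Can the reference state in Theorem 1.3 be removed? The controlled version of $B=Q^\dagger Z^{\otimes n}Q$ already lies in the second level, whereas the known compiler produces only $B\otimes B$.

**The fourth level and ancillas.** Is the fourth ancilla-free level pseudorandom, and do our results survive hidden clean ancillas? With such ancillas, the fourth level contains every circuit of constant $T$-depth [GP26].

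**Extending Theorem 1.1.** We do not know whether time $\operatorname{poly}(n,2^k)$ is possible, whether sparsity can replace dimension, or whether inverse queries are necessary.

## 2 Preliminaries

Let $\mathbb V=\mathbb F_2^{2n}$, with $n\ge2$. For $x\in\mathbb V$, let $W_x$ be the Hermitian Pauli operator with label $x$, so that $W_xW_y=(-1)^{[x,y]}W_yW_x$. We write $S^\perp$ for the symplectic complement of a subspace $S$. Clifford circuits act on labels by symplectic maps, and every symplectic map has an efficiently computable Clifford circuit [AG04].

Let $\tau=2^{-n}\operatorname{tr}$. We write $\|F\|$ for the operator norm and $\|F\|_2=\tau(F^\dagger F)^{1/2}$. The diamond distance between two unitaries is at most twice their operator distance. The unitary polar factor of a matrix is a nearest unitary to it in $\|\cdot\|_2$.

Let $\mathcal A(S)$ be the algebra spanned by $\{W_z:z\in S\}$. An operator *has dimension at most $k$* if it lies in some $\mathcal A(S)$ with $\dim S\le k$. The orthogonal projection onto $\mathcal A(S)$ is
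$$\Pi_S(F)=\mathbb E_{x\in S^\perp}W_xFW_x$$
[GL25, Lemma 3.2]. It contracts both norms.

For a unitary $F$, measuring its Choi state $|F\rangle$ in the Bell basis samples the distribution $\mu_F(z)=|\tau(W_zF)|^2$ [MO10]. Let $\nu_F$ be the law of the sum of two independent samples.

**Fact 2.1.**

1. *If $F$ has dimension at most $k$, then $\|F\|\le2^{k/2}\|F\|_2$.*
2. *If $\{y_j\}$ is a basis of $S^\perp$, then $\|F-\Pi_SF\|\le\sum_j\|[F,W_{y_j}]\|$, and likewise for $\|\cdot\|_2$.*
3. *The span of $m$ independent samples from a distribution on $\mathbb V$ has mass at least $1-\theta$, except with probability $2^{4n^2}e^{-\theta m}$.*
4. *If $F$ is unitary and $\nu_F(R)\ge1-\theta$ for a subspace $R$, then $\mu_F(z+R)\ge1-\theta$ for some $z$. Hence $\|F-W_z\Pi_R(W_zF)\|_2\le\sqrt\theta$.*

*Proof.* Use, respectively, Cauchy–Schwarz, telescoping in the formula for $\Pi_S$, a union bound over all subspaces, and averaging over the first sample. ∎

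When $U$ is understood, we write $A_g=U^\dagger W_gU$.

**Definition 2.2** (Tame unitary). A unitary $U$ is *$(k,\gamma)$-tame* if there are a basis $g_1,\dots,g_{2n}$ of $\mathbb V$ and unitaries $E_i$ of dimension at most $k$ with $\|A_{g_i}-E_i\|\le\gamma$. It is *$k$-tame* if this holds with $\gamma=0$.

The basis is never given to the learner. We use the following compiler from [GL25], which builds on [ANW11, HLB+24].

**Lemma 2.3.** *Given a basis $h_1,\dots,h_{2n}$ and circuits for unitaries $E_j$ with $\|A_{h_j}-E_j\|\le\gamma$, one can efficiently construct a circuit within operator distance $6n^2\gamma$ of $U^\dagger\otimes U$.*

*Proof.* We have
$$U^\dagger\otimes U=(U^\dagger\otimes I)\,\mathrm{SWAP}\,(U\otimes I)\,\mathrm{SWAP}.$$
The swap is a product of $3n$ CNOT gates. Each applies some $X_i$ or $Z_i$ to the first register, controlled on a qubit of the second in a suitable basis. Each $U^\dagger X_iU$ or $U^\dagger Z_iU$ is a known phase times a product of at most $2n$ operators $A_{h_j}$. Replace these by the $E_j$. ∎

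Our circuits use arbitrary one- and two-qubit gates and keep track of global phases. We suppress the polylogarithmic cost of numerical precision. When its promise fails, an algorithm still obeys its time bound, and rejects if a step cannot be carried out.

## 3 Localization via Commutation Tests

In this section, we define our basic test and determine what its survivors look like. Put
$$c(g,x)=\min_\pm\|W_xA_gW_x\pm A_g\|_2 .$$
The triangle inequality gives $c(g,x+x')\le c(g,x)+c(g,x')$.

To *probe* $x$, draw $m$ samples from $\nu_{UW_xU^\dagger}$ and return the symplectic complement $K(x)$ of their span.

**Lemma 3.1.** *If $c(g,x)=0$, then always $g\in K(x)$. If $m\ge4(4n^2+\ln(1/\beta))/\eta^2$, then with probability at least $1-\beta$, every $g\in K(x)$ has $c(g,x)\le\eta$.*

*Proof.* Let $p$ be the probability that $[g,y]=1$ for $y\sim\mu_{UW_xU^\dagger}$. Conjugating by $U$ and expanding in the Pauli basis gives $c(g,x)^2=4\min(p,1-p)$. A sample $v$ from $\nu_{UW_xU^\dagger}$ has $[g,v]=1$ with probability $2p(1-p)$. This probability vanishes when $c(g,x)=0$, and is always at least $c(g,x)^2/4$. Apply Fact 2.1(3) with $\theta=\eta^2/4$. ∎

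We call a probe *$\eta$-accurate* if the second conclusion holds.

**Lemma 3.2** (Localization). *Let $g_1,\dots,g_{2n}$ be a basis with $A_{g_i}\in\mathcal A(S_i)$. Let $\mathcal X=\operatorname{span}(x_1,\dots,x_r)$, and let $R$ be a subspace containing $\mathcal X^\perp\cap S_i$ for every $i$. If $c(g,x_t)\le\eta$ for all $t$, then*
$$\nu_{A_g}(R)\ge1-64n^4\eta^2 .$$

*Proof.* By subadditivity, $c(g,x')\le2n\eta$ for all $x'\in\mathcal X$. Fix $x\in R^\perp$ and put $F_x=W_xA_gW_xA_g$. For each $i$,
$$R^\perp\subseteq(\mathcal X^\perp\cap S_i)^\perp=\mathcal X+S_i^\perp .$$
Thus $x=x'+s$ for some $x'\in\mathcal X$ and $s\in S_i^\perp$. It follows that $F_x$ is within $2n\eta$ of $\pm W_sA_gW_sA_g$ in $\|\cdot\|_2$.

The latter operator commutes with $A_{g_i}$. Indeed, $W_s$ does, and the two copies of $A_g$ contribute the same sign. Hence $\|[F_x,A_{g_i}]\|_2\le4n\eta$ for every $i$. Applying Fact 2.1(2) to $UF_xU^\dagger$ with $S=0$ gives
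$$1-|\tau(F_x)|^2=\|F_x-\tau(F_x)I\|_2^2\le64n^4\eta^2 .$$
Finally, $\tau(F_x)=\sum_z(-1)^{[x,z]}\mu_{A_g}(z)$. The average of its square over $x\in R^\perp$ is $\nu_{A_g}(R)$. ∎

## 4 From Frobenius Distance to Operator Distance

The next lemma lets us certify a worst-case guarantee using only average-case tests.

**Lemma 4.1** (Rigidity). *Let $H$ be $(k,\gamma)$-tame, let $O$ be a unitary of dimension at most $k$, and let $F$ be unitary. Put $D=H^\dagger OH-F$.*

1. *If $F$ has dimension at most $k$, then $\|D\|\le n2^{O(k^2)}(\|D\|_2+\gamma)$.*
2. *If $F$ is $(k,\gamma)$-tame, then $\|D\|\le n^22^{O(k^4)}(\|D\|_2+\gamma)$.*

*Proof.* Let $O\in\mathcal A(Y)$ with $\dim Y\le k$. Since $Y^\perp$ has codimension at most $k$, row reduction gives it a basis $\{y_j\}$ in which each vector is a sum of at most $k+1$ vectors of the tame basis of $H$. So $H^\dagger W_{y_j}H$ is within operator distance $(k+1)\gamma$ of a unitary $G_j$ of dimension at most $k'=k(k+1)$.

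Each $W_{y_j}$ commutes with $O$. Applying Fact 2.1(1,2) to $HDH^\dagger$ therefore gives
$$\|D\|\le2^{k/2}\|D\|_2+\sum_j\big(\|[F,G_j]\|+2(k+1)\gamma\big).\tag{1}$$
The same commutation gives
$$\|[F,G_j]\|_2\le2\|D\|_2+2(k+1)\gamma.\tag{2}$$

In case 1, $[F,G_j]$ has dimension at most $k+k'$. Combine (1) and (2) using Fact 2.1(1).

In case 2, $[F,G_j]$ has the same norms as $F^\dagger G_jF-G_j$. Case 1, with parameter $k'$ and with $F$ as the tame unitary, gives
$$\|[F,G_j]\|\le n2^{O(k^4)}\big(\|[F,G_j]\|_2+\gamma\big).$$
Again combine (1) and (2). ∎

For the third level, we also need a statement with no promise on the unitary. Its proof is an averaging argument of the kind used for approximate representations [Kaz82].

**Lemma 4.2.** *Let $B$ be unitary and let $h_1,\dots,h_{2n}$ be a basis. Suppose that $\|B^\dagger W_{h_j}B-E_j\|_2\le\xi$, where the $E_j$ are Hermitian unitaries of dimension at most $k$. Then, for $\gamma=80n^22^k\xi$, some unitary $F$ satisfies*
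$$\|F-B\|_2\le\gamma,\qquad\|F^\dagger W_{h_j}F-E_j\|\le\gamma\quad\text{for all }j.$$

*Proof.* The operator $E_iE_j-(-1)^{[h_i,h_j]}E_jE_i$ has dimension at most $2k$ and $2$-norm at most $4\xi$. Its operator norm is thus at most $\xi'=2^{k+2}\xi$.

For $J\subseteq[2n]$, let $W_J$ and $E_J$ be the products of the $W_{h_j}$ and the $E_j$ over $j\in J$, in increasing order. Define
$$M=\mathbb E_J\,W_JBE_J^\dagger .$$
Then $\|M\|\le1$ and $\|M-B\|_2\le2n\xi$.

We have $W_{h_j}W_J=\pm W_{J\triangle\{j\}}$, and $E_jE_J$ is within operator distance $2n\xi'$ of $\pm E_{J\triangle\{j\}}$ with the same sign. Reindexing the average gives
$$\|W_{h_j}ME_j-M\|\le2n\xi'.\tag{3}$$
Consequently $\|[W_{h_j},MM^\dagger]\|\le4n\xi'$. Since $1-4n\xi\le\tau(MM^\dagger)\le1$, Fact 2.1(2) gives $\|MM^\dagger-I\|\le9n^2\xi'$. The polar factor $F$ of $M$ therefore satisfies $\|F-M\|\le9n^2\xi'$. Both claims now follow from (3) and the bound on $\|M-B\|_2$. ∎

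## 5 Learning with a Hidden Generating Set

We first give a procedure that fits one operator $A_g$, including its sign.

**Lemma 5.1.** *Given $g,k,\xi,\beta$, a procedure running in time $\operatorname{poly}(n,2^k,1/\xi,\log(1/\beta))$ either rejects or returns a Hermitian unitary $E$ of dimension at most $k$. It has the following properties.*

- *For every $U$, the probability that it returns an $E$ with $\|A_g-E\|_2>\xi$ is at most $\beta$.*
- *If a subspace of dimension at most $k$ has $\mu_{A_g}$-mass at least $1-\theta$, it rejects with probability at most $m_0\theta$, where $m_0=O((n^2+\log(1/\beta))/\xi^2)$.*

*Proof.* Let $S$ be the span of $m_0$ samples from $\mu_{A_g}$, and reject if $\dim S>k$. This gives the second property. Except with probability $\beta/2$, we have $\|A_g-\Pi_SA_g\|_2\le\xi/4$.

The coefficient $\tau(W_zA_g)$ is the expectation of $W_g\otimes W_z^T$ in $|U\rangle$. Estimate it to error $2^{-k/2}\xi/4$ for every $z\in S$, with total failure probability $\beta/2$. We obtain a Hermitian $\widetilde A\in\mathcal A(S)$ with $\|\widetilde A-A_g\|_2\le\xi/2$.

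Return $E=\operatorname{sgn}(\widetilde A)\in\mathcal A(S)$, where $\operatorname{sgn}(0)=1$. This is a nearest unitary to $\widetilde A$, so $\|E-A_g\|_2\le\xi$. It can be computed and synthesized after a Clifford circuit moves $S$ onto at most $k$ qubits. ∎

> **Algorithm 1: Search for a generating set**
>
> **Input:** Queries to $U$ and $U^\dagger$, parameters $r,N,\eta$, and a fitting procedure.
>
> 1. Repeat the following round $N$ times.
>    - Draw $x_1,\dots,x_r\in\mathbb V$ independently and uniformly.
>    - Probe them, with enough samples that all probes are $\eta$-accurate with probability at least $0.9$.
>    - Run the fitting procedure on each vector $g$ of a basis of $K=\bigcap_tK(x_t)$. Store every pair $(g,E)$ that it returns.
> 2. Return $2n$ stored pairs whose labels form a basis of $\mathbb V$. If there are none, reject.

**Proposition 5.2.** *Algorithm 1 can be run in time $n^k2^{O(k^2)}\operatorname{poly}(n,1/\xi,\log(1/\delta))$, storing Hermitian unitaries of dimension at most $k+1$, with the following guarantees.*

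- *For every $U$, all stored pairs satisfy $\|A_g-E\|_2\le\xi$, except with probability $\delta/2$.*
- *If $U$ is $k$-tame, the algorithm rejects with probability at most $\delta/2$.*

*Proof.* Set
$$r=k+\lceil\log_2n\rceil+2,\qquad N=\lceil4\cdot2^{kr}\ln(4n/\delta)\rceil .$$
Use Lemma 5.1 with dimension $k+1$ and $\beta=\delta/(4nN)$. Choose $\eta$ so that $128n^5m_0\eta^2=0.1$. The time bound and the first guarantee follow.

Now let $g_1,\dots,g_{2n}$ be a tame basis, with $A_{g_i}\in\mathcal A(S_i)$ and $\dim S_i\le k$. Fix $i$ and one round. With probability at least $2^{-kr}$, all $x_t$ lie in $S_i^\perp$. Condition on this event. Then $g_i\in K$, and the $x_t$ are independent and uniform in $S_i^\perp$.

Let $\mathcal X$ be their span. Each $v\notin S_i$ lies in $\mathcal X^\perp$ with probability $2^{-r}$. The union of the $S_j$ has at most $2n2^k$ elements. So with probability at least $1/2$,
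$$\mathcal X^\perp\cap S_j\subseteq S_i\qquad\text{for all }j .$$

Suppose that this holds and that the probes are accurate. Apply Lemma 3.2 with $R=S_i$. For every $g\in K$, some coset of $S_i$ has $\mu_{A_g}$-mass at least $1-64n^4\eta^2$. This coset spans a subspace of dimension at most $k+1$. The entire basis of $K$ is therefore stored with probability at least $0.9$.

Thus each round puts $g_i$ in the span of the stored labels with probability at least $2^{-kr}/4$. All $N$ rounds fail to do so with probability at most $\delta/(4n)$. Take a union bound over $i$. ∎

**Theorem 5.3.** *Given $k$ and queries to a $k$-tame unitary $U$ and its inverse, one can compute, with probability at least $1-\delta$, a circuit within diamond distance $\varepsilon$ of $U^\dagger\otimes U$. The running time is $n^k2^{O(k^2)}\operatorname{poly}(n,1/\varepsilon,\log(1/\delta))$.*

*Proof.* Apply Proposition 5.2. By Lemma 4.1(1), with $H=U$ and $O=W_g$, each returned pair satisfies $\|A_g-E\|\le n2^{O(k^2)}\xi$. Choose $\xi$ to make this at most $\varepsilon/(12n^2)$, and apply Lemma 2.3. ∎

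## 6 Learning Block Unitaries

A *$b$-block unitary* has the form $C_2(\bigotimes_cu_c)C_1$, where $C_1,C_2$ are Clifford circuits and each $u_c$ acts on at most $b$ qubits. It is $2b$-tame. In this section, we learn such unitaries properly, with no dependence on $b$ in the exponent of $n$. Distances between operators are in $\|\cdot\|_2$.

**Theorem 6.1.** *Given queries to a $b$-block unitary $P$ and its inverse, one can find, with probability at least $0.9$, a $b$-block unitary within $\xi$ of $P$ up to a phase. The running time is $\operatorname{poly}(n,2^b,1/\xi)$. The algorithm uses only Choi states of $P$, $PW_xP^\dagger$, and $P^\dagger W_xP$ for chosen labels $x$.*

A *frame* is a direct sum decomposition $\mathbb V=\bigoplus_cV_c$ into mutually orthogonal subspaces, called blocks. A Clifford circuit turns any frame into a partition of the qubits, so we may speak of product unitaries over a frame. A block unitary $P$ has input and output frames with
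$$P\mathcal A(V_c^{\rm in})P^\dagger=\mathcal A(V_c^{\rm out}).$$

We need two lemmas before proving the theorem.

**Lemma 6.2.** *Let $F$ be unitary, let $(V_c)$ be a frame, and let $0<\lambda<1/2$. Suppose that $\mu_{FW_xF^\dagger}(V_c)\ge1-\lambda$ for all $c$ and $x\in V_c$. Then $F$ is within $2\sqrt{n\lambda}$ of a product unitary.*

*If the frame is known and $\dim V_c\le2b$, then a product unitary within $O(n\sqrt\lambda)$ of $F$, up to a phase, can be found from copies of $|F\rangle$. This takes time $\operatorname{poly}(n,2^b,1/\lambda)$ and succeeds with probability $0.99$.*

*Proof.* Let $\rho_c$ be the marginal of $|F\rangle$ on the input and output qubits of block $c$. Its Pauli expansion gives
$$\operatorname{tr}\rho_c^2=\mathbb E_{x\in V_c}\,\mu_{FW_xF^\dagger}(V_c)\ge1-\lambda .$$
Hence $\rho_c\succeq(1-\lambda)|M\rangle\langle M|$ for some operator $M$ on the block with $\|M\|_2=1$. Either half of $\rho_c$ is maximally mixed, so $\|M\|^2\le1/(1-\lambda)$. The polar factor $u_c$ of $M$ then satisfies
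$$\langle u_c|M\rangle=\tau(|M|)\ge\|M\|_2^2/\|M\|\ge\sqrt{1-\lambda}.$$
Thus $\langle u_c|\rho_c|u_c\rangle\ge1-2\lambda$. A union bound over these commuting projectors gives $|\langle\bigotimes_cu_c|F\rangle|^2\ge1-2n\lambda$, which proves the first claim.

For the second, estimate each $\rho_c$ to trace distance $\sqrt\lambda$. The polar factor of the estimate's top eigenvector is within $O(\sqrt\lambda)$ of $u_c$, up to a phase. ∎

Call a subspace *split* if it is the sum of its intersections with the blocks $V_c^{\rm out}$. Intersections and symplectic complements of split subspaces are split.

**Lemma 6.3.** *For a $b$-block unitary, a probe with $m$ samples returns a split subspace, except with probability $O(n^216^b(n^2+\log m)^2/m)$.*

*Proof.* The sampled distribution is a product $\bigotimes_c\nu_c$ over the output blocks. Each $\nu_c$ is an autocorrelation, so $\nu_c(v)\le\nu_c(0)$. Put $\theta=(4n^2+\ln m)/m$. Except with probability $1/m$, the span $Y$ of the samples has mass at least $1-\theta$.

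Call $v\in V_c^{\rm out}$ *heavy* if $\nu_c(v)>\theta$. Every heavy $v$ lies in $Y$. Otherwise, for each value $w$ of the other components, one of $w$ and $w+v$ would lie outside $Y$. The mass outside $Y$ would then be at least $\nu_c(v)>\theta$.

Except with probability $m(n4^b\theta)^2$, every sample has at most one component that is not heavy. In that case all components of every sample lie in $Y$, so $Y$ is split. ∎

*Proof of Theorem 6.1.* Write $A_h=P^\dagger W_hP$. We choose $\theta$, then $\eta$, then $1/m$ to be sufficiently small inverse polynomials in $n,2^b,1/\xi$. The number of probes below does not depend on these choices. By Lemmas 3.1 and 6.3, all probes are $\eta$-accurate and split with probability at least $0.99$.

**Step 1: Isolate one block.** Given a proper subspace $L\subset\mathbb V$, we find $h\notin L$ and a subspace $R$ inside a single input block such that $\nu_{A_h}(R)\ge1-\theta$.

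Start with $K=\mathbb V$. Repeatedly draw a uniform $x$ and probe it. If $K\cap K(x)\not\subseteq L$, *keep* $x$ and replace $K$ by $K\cap K(x)$. Let $\mathcal X$ be the span of the kept labels, and let $\mathcal X_c$ be its projection to $V_c^{\rm in}$. Call $c$ *full* if $\mathcal X_c=V_c^{\rm in}$.

As long as the earlier probes are split, $K\setminus L$ contains a vector $h_0$ in a single output block $c_0$. Suppose that two blocks are not full, and let $c\ne c_0$ be one of them. With probability at least $4^{-b}/2$, the next $x$ has zero component in $c_0$ and has its $c$-component outside $\mathcal X_c$. Then $h_0\in K(x)$, so $x$ is kept and $\sum_c\dim\mathcal X_c$ increases.

This sum is at most $2n$. By a Chernoff bound, after $O(4^bn)$ draws all blocks but at most one, say $c^*$, are full, except with probability $1/(200n)$. Full blocks satisfy $\mathcal X^\perp\cap V_c^{\rm in}=0$. Choose any $h\in K\setminus L$. Lemma 3.2 gives
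$$\nu_{A_h}(V_{c^*}^{\rm in})\ge1-64n^4\eta^2 .$$
Let $R$ be the span of $O(n^2/\theta)$ samples from $\nu_{A_h}$. For small enough $\eta$, it has both required properties except with probability $1/(200n)$.

Repeat this with $L$ equal to the span of the labels found so far. We obtain a basis $h_1,\dots,h_{2n}$ and subspaces $R_1,\dots,R_{2n}$.

**Step 2: Construct an input frame.** Choose a basis of $\sum_jR_j$ from vectors of the $R_j$. Join two basis vectors if they have symplectic product $1$, or if both occur in expansions of vectors from the same $R_j$.

The true input blocks are independent and orthogonal, so every edge stays inside one of them. The connected components therefore span independent, mutually orthogonal subspaces, each inside a true block. Every $R_j$ lies in one of these subspaces.

By symplectic Gram–Schmidt, each such subspace has a basis of $s$ hyperbolic pairs and $t$ radical vectors. Here $s+t\le b$, because the subspace contains an isotropic subspace of that dimension. Extend the union of these bases to a symplectic basis of $\mathbb V$. Assign the partner of each radical vector to that vector's component, and make every remaining pair its own block. This gives a known frame $(\widehat V_a)$ with $\dim\widehat V_a\le2b$, in which every $R_j$ lies inside one block.

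**Step 3: Construct an output frame.** By Fact 2.1(4) and polar rounding, each $A_{h_j}$ is within $2\sqrt\theta$ of a product unitary over $(\widehat V_a)$.

Fix $a$, and view $\Pi=\Pi_{\widehat V_a}$ as a projector of rank $|\widehat V_a|\le4^b$ on the space of operators. Let $\alpha_h(F)=A_hFA_h$. Conjugation by a product unitary commutes with $\Pi$. Replacing that unitary by $A_{h_j}$ moves the image of each $W_x$ by at most $4\sqrt\theta$. Hence, in the unnormalized Hilbert–Schmidt norm on superoperators,
$$\|\alpha_{h_j}\Pi\alpha_{h_j}-\Pi\|_{\rm HS}\le2^{b+3}\sqrt\theta .$$

Every $\alpha_h$ is a product of at most $2n$ of the $\alpha_{h_j}$. Also, $\alpha_h(A_y)=(-1)^{[h,y]}A_y$. So $\mathbb E_h\,\alpha_h\Pi\alpha_h$ is the diagonal part of $\Pi$ in the orthonormal basis $\{A_y\}$. The diagonal entries are
$$w_a(y)=\mu_{A_y}(\widehat V_a)=\sum_{x\in\widehat V_a}\mu_{PW_xP^\dagger}(y),$$
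and they sum to $|\widehat V_a|$. The squared norm of the off-diagonal part is therefore
$$\sum_yw_a(y)(1-w_a(y))\le\zeta:=n^24^{b+4}\theta .$$
For $T_a=\{y:w_a(y)\ge1/2\}$, we conclude that
$$\sum_{y\in T_a}(1-w_a(y))+\sum_{y\notin T_a}w_a(y)\le2\zeta.\tag{4}$$

Take $\zeta$ much smaller than $n^{-2}$. Then (4) gives $|T_a|=|\widehat V_a|$. It also shows that $A_y$ is within $\sqrt{2\zeta}$ of a contraction in $\mathcal A(\widehat V_a)$ for each $y\in T_a$, and that
$$\mu_{PW_xP^\dagger}(T_a)\ge1-2\zeta\qquad(x\in\widehat V_a).\tag{5}$$
We claim that $(T_a)$ is a frame.

- For $y,y'\in T_a$, multiplying the two contractions gives $w_a(y+y')\ge1-8\zeta$. So $T_a$ is a subspace.
- For $y\in T_a$ and $y'\in T_{a'}$ with $a\ne a'$, we have $\|[A_y,A_{y'}]\|_2\le4\sqrt{2\zeta}<2$. So $[y,y']=0$.
- If $y$ is orthogonal to every $T_a$, then (5) gives $\|[A_y,W_x]\|_2\le2\sqrt{2\zeta}$ for all $x\in\bigcup_a\widehat V_a$. By Fact 2.1(2), $\|A_y-\tau(A_y)I\|_2<1$, which forces $y=0$. So the $T_a$ span $\mathbb V$.

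Their dimensions sum to $2n$, which proves the claim.

To find $T_a$, draw $x$ uniformly from $\widehat V_a$ and then $y\sim\mu_{PW_xP^\dagger}$. By (4), the law of $y$ is within $2\zeta$ of uniform on $T_a$. With $O(n)$ samples for each $a$, their spans equal the $T_a$ with probability at least $0.99$.

**Step 4: Learn the blocks.** Compute a Clifford circuit $D$ that maps each $T_a$ to $\widehat V_a$. By (5), Lemma 6.2 applies to $DP$ with $\lambda=2\zeta$. Multiply its output by $D^\dagger$. The error is $O(n\sqrt\zeta)$, which is at most $\xi$ for small enough $\theta$. ∎

The learner yields a second fitting procedure for Algorithm 1.

**Corollary 6.4.** *Given $g,b,\xi,\beta$, a procedure running in time $\operatorname{poly}(n,2^b,1/\xi,\log(1/\beta))$ either rejects or returns a $b$-block unitary $E$. It has the following properties, for some $\theta_0=1/\operatorname{poly}(n,2^b,1/\xi)$.*

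- *For every $U$, the probability that it returns an $E$ with $\|A_g-E\|_2>\xi$ is at most $\beta$.*
- *If $A_g$ is within $\theta_0$ of a $b$-block unitary, it rejects with probability at most $\beta$.*

*Proof.* Run Theorem 6.1 on $A_g$, with accuracy $\xi/4$, a total of $O(\log(1/\beta))$ times. For each output $\widehat P$, use a Hadamard test to estimate $\tau(\widehat P^\dagger A_g)$ to error $\xi^2/8$, with total failure probability $\beta/2$. Controlling $A_g$ only requires controlling $W_g$.

If an estimate $t$ has $|t|\ge1-\xi^2/4$, return $E=(t/|t|)\widehat P$. Then $\operatorname{Re}\tau(E^\dagger A_g)\ge1-3\xi^2/8$, which proves the first property.

If $A_g$ is within $\theta_0$ of a block unitary $P$, each Choi state used is within $2\theta_0$ of the corresponding state for $P$. For small enough $\theta_0$, each run therefore finds, with probability at least $0.8$, a unitary within $\xi/2$ of $A_g$ up to a phase. Such a unitary passes the test. ∎

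## 7 Applications

### 7.1 Shallow Circuits Between Two Clifford Circuits

A unitary $Q$ has *spread* at most $\ell$ if there are sets $\Lambda_1,\dots,\Lambda_n\subseteq[n]$, called cones, with the following properties.

- For every operator $\sigma$ on qubit $i$, the operator $Q^\dagger\sigma Q$ is supported on $\Lambda_i$.
- Each cone has at most $\ell$ qubits, and each qubit lies in at most $\ell$ cones.

A depth-$d$ circuit has spread at most $2^d$.

Let $U=C_2QC_1$. The Clifford circuits only relabel Pauli operators, up to signs, and they preserve both the uniform distribution on labels and the class of block unitaries. In analyzing a round of Algorithm 1, we may thus take $U=Q$. Let $S_i$ be the space of labels supported on $\Lambda_i$, and set
$$k=2\ell,\qquad r=18k+\lceil(\log_2n)/k\rceil,\qquad b=12\ell^4 .$$
Note that $n\le2^{kr}\le n2^{19k^2}$.

Let $\mathcal X=\operatorname{span}(x_1,\dots,x_r)$. Call $\Lambda_i$ *bad* if $\mathcal X^\perp\cap S_i\ne0$, and let $\Omega$ be the union of the bad cones. Join two qubits of $\Omega$ if they lie in a common cone, whether or not it is bad. We call the connected components *clusters*.

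**Lemma 7.1** (Shattering). *Every cluster has at most $b$ qubits, except with probability $2^{-2kr}$.*

*Proof.* Each cone is bad with probability at most $2^{k-r}$, and these events are independent for pairwise disjoint cones. Let $\mathcal G$ be the intersection graph of the cones. Its closed neighborhoods have size at most $\ell^2$.

A cluster with more than $b$ qubits is a union of more than $12\ell^3$ bad cones, which form a connected set in $\mathcal G^2$. A maximal pairwise disjoint subfamily has more than $12\ell=6k$ members and is connected in $\mathcal G^4$. It contains a connected subfamily of size exactly $6k$.

The graph $\mathcal G^4$ has degree at most $\ell^8$. Counting walks around spanning trees, it has at most $n(\ell^{16})^{6k}$ connected sets of size $6k$. Since $\ell^{16}\le2^{8k}$, the failure probability is at most
$$n\,2^{(9k-r)6k}\le n\,2^{-3kr}\le2^{-2kr}.\qquad∎$$

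**Lemma 7.2.** *Suppose that the probes are $\eta$-accurate, and that $\theta=8n^2\eta<1/4$. For every $g\in K$, the operator $A_g$ is within $4\sqrt n\,\theta$ in $\|\cdot\|_2$ of a product unitary. Its blocks are the clusters and the single qubits outside $\Omega$.*

*Proof.* Apply Lemma 3.2, taking $R$ to be the labels supported on $\Omega$. By Fact 2.1(4), $A_g$ is within $\theta$ of a contraction $\widetilde A$ that is the tensor product of an operator on $\Omega$ and a Pauli operator outside $\Omega$.

If $W_x$ acts on one qubit outside $\Omega$, it commutes with $\widetilde A$ up to sign. So $A_gW_xA_g$ is within $2\theta$ of $\pm W_x$.

If $W_x$ acts on a cluster, then $A_gW_xA_g$ is within $2\theta$ of $\widetilde AW_x\widetilde A^\dagger$, which is supported on $\Omega$. On the other hand, $A_g$ is a product of commuting unitaries, one on each cone. So $A_gW_xA_g$ is supported on the union of the cones that meet the cluster. This union intersects $\Omega$ exactly in the cluster.

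In both cases, $A_gW_xA_g$ has Pauli mass at least $1-4\theta^2$ on the block of $x$. Apply Lemma 6.2. ∎

**Theorem 7.3.** *Let $U=C_2QC_1$, where $C_1,C_2$ are Clifford circuits and $Q$ has spread at most $\ell$. Given $\ell$ and queries to $U$ and $U^\dagger$, one can compute, with probability at least $1-\delta$, a circuit within diamond distance $\varepsilon$ of $U^\dagger\otimes U$. The running time is $2^{O(\ell^{16})}\operatorname{poly}(n,1/\varepsilon,\log(1/\delta))$.*

*Proof.* Run Algorithm 1 with the above $r$ and with $N=\lceil4\cdot2^{kr}\ln(4n/\delta)\rceil$. Use Corollary 6.4 with $\beta=\delta/(4nN)$. Choose $\eta$ so that the distance in Lemma 7.2 is at most $\theta_0$.

Fix a generator $g_i$ of the tame basis. With probability at least $2^{-kr}-2^{-2kr}\ge2^{-kr}/2$, every $W_{x_t}$ commutes with $A_{g_i}$ and every cluster has at most $b$ qubits. Conditioned on this, with probability at least $0.8$ the probes are accurate and the whole basis of $K$ is stored. As in Proposition 5.2, with probability at least $1-\delta$ the algorithm returns a basis of pairs with $\|A_g-E\|_2\le\xi$.

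Both $U$ and $E$ are $2b$-tame. Lemma 4.1(2) gives $\|A_g-E\|\le n^22^{O(b^4)}\xi$. Choose $\xi$ to make this at most $\varepsilon/(12n^2)$, and apply Lemma 2.3. The time bound follows from $2^{kr}\le n2^{19k^2}$ and $b=12\ell^4$. ∎

### 7.2 The Third Level of the Magic Hierarchy

Every unitary in the first three levels has the form below, or its inverse does. The learner is told which case holds. In the second case, it exchanges the two oracles and the two output registers.

**Theorem 7.4.** *Let $U=Q_2C_2Q_1C_1$, where $C_1,C_2$ are Clifford circuits and $Q_1,Q_2$ have depth at most $d$. Given queries to $U$ and $U^\dagger$, an algorithm running in time $(n/\varepsilon)^{2^{O(d)}}$ outputs a classical description of a circuit $\Gamma$ and a quantum state $|\omega\rangle$. With probability at least $0.99$, every unit vector $|\psi\rangle$ satisfies*
$$\big\|\Gamma(|\psi\rangle\otimes|\omega\rangle)-\big((U^\dagger\otimes U)|\psi\rangle\big)\otimes|\omega\rangle\big\|\le\varepsilon .$$
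*If $Q_1$ is promised to be a tensor product of unitaries on at most $2^d$ qubits each, then $|\omega\rangle$ can be taken to be the all-zero state.*

*Proof.* Put $\ell=2^d$, $k=2\ell^2$, and $U_0=C_2Q_1C_1$. The unitary $U_0$ is $k$-tame. For every Pauli operator $\sigma$, so is $U_0^\dagger\sigma U_0$, because it is a Clifford conjugate of a unitary $\pm Q_1^\dagger W_yQ_1$ of spread at most $\ell^2$.

**Guessing.** A *guess* for qubit $i$ is a depth-$d$ circuit $G$ on at most $\ell^2$ qubits, with gates from an $\alpha$-net. There are $(n/\alpha)^{2^{O(d)}}$ guesses. Let $\Lambda$ be the backward light cone of $i$ in $G$. For $\sigma\in\{X_u,Z_u:u\in\Lambda\}$, define the Hermitian unitary
$$B_\sigma=U^\dagger G\sigma G^\dagger U .$$
Run Proposition 5.2 on each $B_\sigma$, with accuracy $\xi=\varepsilon/(n^72^{\kappa k^4})$ for a large absolute constant $\kappa$. The guess *passes* if none of these runs rejects. Choose the failure parameters so that their sum over all runs is at most $10^{-3}$.

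**Some guess passes.** Let $\Lambda_i$ be the backward light cone of $i$ in $Q_2$. Let $G^*$ consist of the gates of $Q_2$ in the forward light cone of $\Lambda_i$. It acts on at most $\ell^2$ qubits, and the backward light cone of $i$ in $G^*$ is contained in $\Lambda_i$. For $\sigma$ supported on $\Lambda_i$, we have $G^*\sigma G^{*\dagger}=Q_2\sigma Q_2^\dagger$.

Round the gates of $G^*$ to the net. The resulting $B_\sigma$ is within operator distance $O(d\ell^2\alpha)$ of the $k$-tame unitary $U_0^\dagger\sigma U_0$. Each run makes at most
$$q=(n/\varepsilon)^{2^{O(d)}}\operatorname{polylog}(1/\alpha)$$
queries, so rounding changes its rejection probability by $O(qd\ell^2\alpha)$. A choice of $1/\alpha=(n/\varepsilon)^{2^{O(d)}}$ makes this at most $10^{-3}/(2n\ell)$. Then every qubit has a passing guess, except with probability $2\cdot10^{-3}$.

**Every passing guess is usable.** For any guess,
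$$B_\sigma=U_0^\dagger OU_0,\qquad O=Q_2^\dagger G\sigma G^\dagger Q_2 .$$
The operator $O$ acts on at most $\ell^2$ qubits, so it has dimension at most $k$.

Suppose that the run on $B_\sigma$ returns pairs $(h_j,E_j)$ satisfying the first guarantee of Proposition 5.2. Lemma 4.2 gives a $(k+1,\gamma)$-tame unitary $F$ with $\|F-B_\sigma\|_2\le\gamma$, where $\gamma=O(n^22^k\xi)$. Lemma 4.1(2), with $H=U_0$, bounds $\|F-B_\sigma\|$ by $n^22^{O(k^4)}\gamma$. Therefore
$$\|B_\sigma W_{h_j}B_\sigma-E_j\|\le n^42^{O(k^4)}\xi .$$
Lemma 2.3 now gives a circuit within operator distance $n^62^{O(k^4)}\xi$ of $B_\sigma\otimes B_\sigma$.

**Assembly.** For each $i$, select any passing guess $G$. Guesses for different qubits need not be consistent. Let $|\omega\rangle$ contain the two states
$$U^\dagger G|0\rangle^{\otimes n},\qquad U^\dagger G|+\rangle^{\otimes n}$$
for each selected guess, together with $\ell$ work qubits in $|0\rangle$. Each $B_\sigma$ fixes one of these two states. Applying controlled-$(B_\sigma\otimes B_\sigma)$, with that state in the second register, thus implements controlled-$B_\sigma$ and leaves the state unchanged.

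Put $J=G^\dagger U$, so that $B_\sigma=J^\dagger\sigma J$. Let $\Sigma$ swap $\Lambda$ with $|\Lambda|$ work qubits. As in Lemma 2.3, $J^\dagger\Sigma J$ is a product of $3|\Lambda|$ controlled operators $B_\sigma$.

For $p\in\{X_i,Z_i\}$, the known operator $o=G^\dagger pG$ is supported on $\Lambda$. Moreover,
$$U^\dagger pU\otimes I=(J^\dagger\Sigma J)(I\otimes o)(J^\dagger\Sigma J),$$
where $o$ acts on the work qubits on the right-hand side. Controlling $o$ implements controlled-$U^\dagger pU$.

Insert these circuits into the construction of Lemma 2.3. With exact gates, the result applies $U^\dagger\otimes U$ and restores $|\omega\rangle$. It contains at most $18n\ell$ controlled operators $B_\sigma\otimes B_\sigma$. Replacing them by the learned circuits gives $\Gamma$, with error $n^72^{O(k^4)}\xi\le\varepsilon$.

**The classical case.** If $Q_1$ is a product of blocks of size at most $\ell$, then $U_0^\dagger\sigma U_0$ is an $\ell$-block unitary. Fit $B_\sigma$ with Corollary 6.4 in place of Proposition 5.2, using $J$ as the oracle. The rounded $G^*$ still passes, and Lemma 4.1(2) certifies every returned circuit in operator norm. These circuits implement $B_\sigma$ itself, so only the work qubits are needed. ∎

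### 7.3 Pseudorandom Unitaries

We use concentration of the Haar measure on $\mathrm U(D)$. If a real function $f$ is $L$-Lipschitz in the unnormalized Frobenius norm, then $\Pr[|f-\mathbb Ef|\ge t]\le2e^{-Dt^2/(12L^2)}$ [MM13].

*Proof of Corollary 1.4.* Fix $d$. Run the guessing stage of Theorem 7.4, with $\varepsilon=1/2$, on both $U$ and $U^\dagger$. Accept if any guess passes. Every unitary in the first three levels with shallow factors of depth at most $d$ is accepted with probability at least $0.99$.

Now let $U$ be Haar random. The first guarantee of Proposition 5.2 needs no promise. So, except with probability $2\cdot10^{-3}$, acceptance implies that some $B_\sigma W_hB_\sigma$ with $h\ne0$ is within $1/2$ in $\|\cdot\|_2$ of an operator of dimension at most $k+1$. For some $z$, the quantity
$$f(U)=\tau(W_zB_\sigma W_hB_\sigma)$$
then has absolute value at least the constant $2^{-(k+3)/2}$.

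Fix the guess and $\sigma,h,z$. The Haar second moment is
$$\mathbb E[B_\sigma\otimes B_\sigma]=\mathbb E_{y\ne0}[W_y\otimes W_y],$$
so $|\mathbb Ef|\le1/(4^n-1)$. The function $f$ is $4\cdot2^{-n/2}$-Lipschitz. It therefore reaches the stated constant with probability $e^{-\Omega(4^n)}$.

A union bound over the $16^n$ pairs $(h,z)$ and the polynomially many runs shows that a Haar random unitary is accepted with probability at most $2\cdot10^{-3}+o(1)$. ∎
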